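\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}[1]{$(\mathbf{A}_{#1})$}
\newcommand{\K}{$(\mathbf{K})$}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The terminal value problem for scalar stochastic Volterra integral
equations and optimal control with almost sure terminal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

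\noindent\textbf{Abstract.}
We ask when every square integrable random variable is the terminal value
of a controlled forward stochastic Volterra equation for exactly one initial
value and one control. For scalar equations we prove this on every horizon,
with a comparison theorem, if the Lipschitz drift is nondecreasing in the
state and the noise splits the control monotonically between at most two
nonnegative, $L^2$-continuous deterministic kernels. The statement is false
for three kernels. Suppose next that drift and noise share one continuous,
positive, locally square integrable convolution kernel, monotone near zero.
Then the scalar problem is well posed for all Lipschitz drifts and all
horizons if and only if the kernel is completely positive. In dimension two
or more, only constant kernels have this property. In the well-posed scalar
cases, with $C^1$ data and more than one admissible control, we derive a
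normal maximum principle for forward-backward Volterra systems whose forward
terminal state must lie almost surely in a random interval.

\section{Introduction}

Volterra equations describe quantities that retain their history, such as a
stock of capital built from past investments \cite{KM}. When such a quantity
is controlled under uncertainty, one often requires its terminal value to be
nonnegative, or to cover a liability, in almost every scenario. We first
recall how this kind of constraint is treated in the absence of memory.

Let $B$ be a $d$-dimensional Brownian motion, and consider
\[
X(t)=v+\int_0^tF(s,X(s),z(s))\,ds+\int_0^tz(s)\,dB_s
\]
with a Lipschitz drift $F$. By the theorem of Pardoux and Peng \cite{PP} on
backward stochastic differential equations (BSDEs), the map
$(v,z)\mapsto X(T)$ is a bijection onto $L^2(\cF_T)$; see also Peng
\cite{P}. One may therefore use $X(T)$ as the control variable, and the
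state constraint becomes a control constraint. This is the terminal
perturbation method of El Karoui, Peng, Quenez \cite{EPQ} and Ji, Zhou
\cite{JZ}.

For systems with memory, Yong \cite{Y1,Y2} developed backward stochastic
Volterra integral equations (BSVIEs). Maximum principles without state
constraints can be found in \cite{Y2,SWY,WY}. Wei and Xiao \cite{WX} brought
terminal perturbation to forward-backward Volterra systems. They put the
almost sure constraint on the free term of the BSVIE, which is a datum of
that equation, and they leave the forward state unconstrained. To constrain
the forward state by this method, one needs a Pardoux--Peng theorem for
forward stochastic Volterra integral equations (FSVIEs) such as
\begin{equation}\label{conv}
X(t)=f(t)+v+\int_0^tK(t-s)F(s,X(s),z(s))\,ds+\int_0^tK(t-s)z(s)\,dB_s .
\end{equation}
The theory of BSVIEs does not supply one. Indeed, $X(T)-X(t)$ involves the
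control before time $t$, so prescribing $X(T)$ does not turn (\ref{conv})
into a backward equation.

The closest stochastic results concern BSDEs with delayed generators. Delong
and Imkeller \cite{DI} solve them for a small horizon or a small Lipschitz
constant, and show that solvability can fail otherwise. The global results
of Ma, Wu, Zhang, Zhang \cite{MWZZ} and Hu, Ren, Touzi \cite{HRT} for coupled
forward-backward equations depend on bounding the solution of a
characteristic BSDE. In these works the state is a semimartingale, which
need not be so in (\ref{conv}) when $K$ is singular. For deterministic
Caputo equations of order less than one, Cong and Tuan \cite{CT} prove that
the terminal value problem is well posed in dimension one and can fail in
dimension two. Alfonsi \cite{A} uses positivity properties of kernels to
compare solutions of FSVIEs forward in time. We know of no earlier theorem
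that inverts (\ref{conv}) on an arbitrary horizon for a singular kernel and
a general Lipschitz drift.

Call an FSVIE \emph{reversible} if each terminal value in $L^2(\cF_T)$ comes
from exactly one initial value and one control. We obtain the following
results.

(i) A scalar FSVIE with a random two-time Lipschitz drift, nondecreasing in
the state, is reversible on every horizon if its noise is built from at most
two nonnegative kernels as in \A1, \A2 below. The inverse map is Lipschitz
and satisfies a strict comparison theorem (Theorem \ref{main}). With three
kernels, uniqueness can fail (Example \ref{three}).

(ii) Under a mild condition \K\ on the kernel, we find the exact horizon
below which the scalar equation (\ref{conv}) is reversible for all Lipschitz
drifts with $F_x\ge\lambda$. It is reversible for all Lipschitz drifts and
all horizons exactly when $K$ is completely positive. For
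$K(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $\alpha>1/2$, this means
$\alpha\le1$. For systems, reversibility for all Lipschitz drifts on one
horizon forces $K$ to be constant up to that horizon (Theorem \ref{sharp}).

(iii) For these reversible scalar equations, coupled with a BSVIE, we prove
a maximum principle under the constraint that $X(T)$ lie almost surely in a
random interval (Theorem \ref{mp}). The data are $C^1$, the control ranges
over $\R^d$, and there must be more than one admissible control. Without
reversibility there may be no nonzero multiplier (Example \ref{nomult}).

The proof of (i) constructs a positive solution of the adjoint equation,
backward over short intervals. We use the forward curve of the state, as in
Viens, Zhang \cite{VZ}, the patching strategy of \cite{MWZZ}, and the
continuation method of Hu, Peng \cite{HP}. The local fixed point is modelled
on the $L^2$ solution of the Beltrami equation \cite{AIM}. Two facts make the
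construction global: a reverse H\"older inequality prevents the local
solution from reaching zero, and an invariant cone keeps the step length
from shrinking. To pass from (i) to (ii) we shift the drift by means of a
resolvent, as is done in \cite{CT}.

Section 2 fixes the setting, and Section 3 solves the terminal value
problem. The control problem is studied in Section 4. Section 5 contains
three examples.

\section{Preliminaries}

Fix $T>0$. The filtration $\mathbb F=\{\cF_t\}$ is the augmented filtration
of $B$, and $E_t=E[\,\cdot\,|\cF_t]$. Martingales are taken in their
continuous versions.

\subsection{Notations}

Let $\mu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. We use the
following spaces.
\begin{itemize}
\item $H=L^2(\mu)$, with norm $|\cdot|_H$ and inner product
$\ip{h}{h'}=\int_0^Thh'\,dt+h(T)h'(T)$. We put $e=1_{\{T\}}\in H$.
\item $H_s$ is the subspace of functions that vanish a.e.\ on $[0,s)$.
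\item $\cX$ is the space of progressively measurable real processes in
$L^2(\mu\otimes P)$. Thus $X\in\cX$ is an $H$-valued random variable, and
$X(T)\in L^2(\cF_T)$ is well defined.
\item $L^2_{\mathbb F}(a,\tau)$ is the space of square integrable
progressively measurable processes on $(a,\tau)$, and
$\cU=L^2_{\mathbb F}(0,T;\R^d)$.
\end{itemize}
The $L^2$ norm of a random variable or process is written $\|\cdot\|$. A
function $k(t,s)$ given for $s\le t$ is extended by zero to $t<s$, and $k_s$
stands for $k(\cdot,s)$. For $Q\in H^d$ and $h\in H$, the pairing
$\ip{Q}{h}=\ip{h}{Q}\in\R^d$ is taken componentwise.

\subsection{Forward and backward stochastic Volterra integral equations}

For $f\in\cX$, $v\in\R$ and $u\in\cU$, consider the scalar FSVIE
\begin{equation}\label{state}
\begin{gathered}
X(t)=f(t)+v\varphi(t)+\int_0^tb(t,s,X(s),u(s))\,ds
+\int_0^t\sigma(t,s,u(s))\cdot dB_s,\\
\sigma(t,s,u)=\sum_{i=1}^rk^i(t,s)\sigma_i(s,u).
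\end{gathered}
\end{equation}
It is an identity in $\cX$, and its integrals are $H$-valued Bochner and
It\^o integrals. The assumptions are these.
\begin{description}
\item[\A1] $\varphi\in H$, $\varphi\ge0$ and $\varphi(T)>0$. Each $k^i$ is
deterministic and nonnegative, $k^i(T,s)=1$, and $s\mapsto k^i_s$ is
continuous from $[0,T]$ to $H$.
\item[\A2] The maps $\sigma_i:\Omega\times[0,T]\times\R^d\to\R^d$ are
progressively measurable, $\sigma_i(\cdot,0)\in\cU$,
$\sum_i\sigma_i(s,u)=u$, and for all $i,i',u,u'$,
\[
[\sigma_i(s,u)-\sigma_i(s,u')]\cdot[\sigma_{i'}(s,u)-\sigma_{i'}(s,u')]\ge0 .
\]
\item[\A3] $b$ is jointly measurable, for the progressive $\sigma$-field in
$(s,\omega)$, and satisfies $E(\int_0^T|b(\cdot,s,0,0)|_H\,ds)^2<\infty$ and
\[
|b(t,s,x,u)-b(t,s,x',u')|\le\Lambda(t,s)(|x-x'|+|u-u'|).
\]
Here $\Lambda$ is deterministic, and $\ell(s):=|\Lambda_s|_H$ belongs to
$L^2(0,T)$.
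\item[\A4] $b$ is nondecreasing in $x$.
\end{description}

The normalization $\sigma(T,s,u)=u$ says that the diffusion coefficient of
$X(T)$ is used as the control. For $r=1$, \A2 only says that $\sigma_1=u$.
It also holds when the $\sigma_i$ are the projections onto $r$ blocks of
coordinates, so that each block of $B$ has its own kernel. For $d=1$ the
$\sigma_i$ may be any nondecreasing functions with sum $u$. In all cases
each $\sigma_i$ is $1$-Lipschitz.

Under \A1--\A3, equation (\ref{state}) has a unique solution $X\in\cX$. This
follows from the contraction principle on successive intervals on which
$\int\ell^2\le1/4$.

\begin{definition}
Equation (\ref{state}) is \emph{reversible} if, for every $f\in\cX$ and
$\xi\in L^2(\cF_T)$, there is exactly one pair $(v,u)\in\R\times\cU$ for
which $X(T)=\xi$.
\end{definition}

In Section 4 we also use the scalar BSVIE
\begin{equation}\label{bsvie}
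Y(t)=\psi(t)+\int_t^Tg(t,s,Y(s),Z(s,t))\,ds-\int_t^TZ(t,s)\cdot dB_s .
\end{equation}
An \emph{M-solution} is a pair
$(Y,Z)\in L^2_{\mathbb F}(0,T)\times L^2(0,T;\cU)$ that satisfies
(\ref{bsvie}) and $Y(t)=EY(t)+\int_0^tZ(t,s)\cdot dB_s$ for a.e.\ $t$.

\begin{lemma}[Yong \cite{Y2}]\label{yong}
Let $g$ be jointly measurable, progressively measurable in $s$, uniformly
Lipschitz in $(y,\zeta)$, and square integrable at $(y,\zeta)=0$. Then
(\ref{bsvie}) has a unique M-solution for each $\psi\in L^2(0,T;L^2(\cF_T))$,
and the map $\psi\mapsto(Y,Z)$ is Lipschitz.
\end{lemma}

\section{Terminal value problem}

\subsection{Well-posedness and comparison}

\begin{theorem}\label{main}
Assume \A1--\A4 and $r\le2$.
\begin{enumerate}
\item[\rm(a)] Equation (\ref{state}) is reversible.
\item[\rm(b)] The solutions with data $(f,\xi)$ and $(f',\xi')$ satisfy
\begin{equation}\label{lip}
|v-v'|+\|X-X'\|+\|u-u'\|\le C(\|\xi-\xi'\|+\|f-f'\|),
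\end{equation}
where $C$ depends only on $T$, $\varphi$, $\Lambda$ and the kernels $k^i$.
\item[\rm(c)] Let $(v',X',u')$ solve (\ref{state}) with free term $f'$,
terminal value $\xi'$ and a drift $b'$ satisfying \A3. If $\xi\ge\xi'$,
$f\le f'$ and $b\le b'$, then $v\ge v'$. The inequality is strict unless
$\xi=\xi'$ a.s.
\end{enumerate}
\end{theorem}

The proof occupies the next two subsections. If $r=1$, set $k^2=k^1$ and
$\sigma_2=0$. Put $k=(k^1+k^2)/2$ and $j=(k^1-k^2)/2$. Then
\begin{equation}\label{kj}
\sigma=ku+j(\sigma_1-\sigma_2),\qquad
|j_s(t)|\le k_s(t)-e(t)\quad\text{for $\mu$-a.e.\ }t .
\end{equation}
We shall see that differences of solutions satisfy a linear equation
\begin{equation}\label{lin}
X=f+\Theta_T,\qquad
\Theta_t=v\varphi+\int_0^t\big(A_sX(s)+\beta_s\cdot u(s)\big)ds
+\int_0^t\big(k_su(s)+j_sN_su(s)\big)\cdot dB_s .
\end{equation}
Here $A$, $\beta$, $N$ are progressively measurable, with values in $H$,
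$H^d$, $\R^{d\times d}$, and
\begin{equation}\label{coef}
0\le A_s(t)\le\Lambda(t,s),\qquad|\beta_s(t)|\le\Lambda(t,s),\qquad
|N_s|_{\rm op}\le1 .
\end{equation}
We fix such coefficients until the end of Lemma \ref{apriori}. The
$H$-valued process $\Theta$ is the forward curve. Note that
$\Theta_T-\Theta_t\in H_t$.

\subsection{Adjoint equation}

Introduce the cone
\[
\cC=\{h\in H:\ h\ge0,\ h(s)\le\ip{h}{\Lambda_s}\text{ for a.e.\ }s\in[0,T)\}
\]
and its sections $\cC_\tau=\{h\in\cC\cap H_\tau:\ip{h}{k_\tau}=1\}$. Define
the constants
\begin{gather*}
R=\exp\Big(\frac12\int_0^T\ell^2\,ds\Big),\qquad
\theta=1-\frac1{R\max_s|k_s|_H}\in[0,1),\\
\eps_0=\frac{1-\theta}{12R},\qquad
\theta_1=\theta+6R\eps_0=\frac{1+\theta}2,\qquad C_1=\frac1{1-\theta_1^2}.
\end{gather*}

\begin{lemma}\label{cone}
If $h\in\cC$ and $\ip{h}{k_\tau}=1$, then
\[
|h|_H\le R,\qquad h(T)\ge1-\theta,\qquad|\ip{h}{j_\tau}|\le\theta .
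\]
\end{lemma}

\begin{proof}
Since $\Lambda_s\in H_s$, the function $\phi(t)=|1_{[t,T]}h|_H^2$ satisfies
$\phi(t)\le h(T)^2+\int_t^T\ell^2\phi\,ds$. Gronwall's inequality gives
$|h|_H\le Rh(T)$. The first two claims now follow from
\[
h(T)\le\ip{h}{k_\tau}=1\le R\,h(T)\,|k_\tau|_H .
\]
By (\ref{kj}), $|\ip{h}{j_\tau}|\le\ip{h}{k_\tau-e}=1-h(T)\le\theta$.
\end{proof}

Call an interval $I=[a,\tau)\subset[0,T)$ \emph{short} if
\[
\int_I\ell^2\,ds\le\eps_0^2,\qquad
|k_s-k_\tau|_H\le\eps_0,\quad|j_s-j_\tau|_H\le\eps_0\quad(s\in I).
\]
This notion does not depend on $A$, $\beta$ or $N$.

\begin{lemma}\label{step}
Let $I=[a,\tau)$ be short, and let $\rho$ be $\cF_\tau$-measurable with
values in $\cC_\tau$. There exist $\eta\in L^2(\cF_\tau)$ and
$y\in L^2_{\mathbb F}(a,\tau)$ with the following properties. Write
\begin{equation}\label{w}
w=\eta\rho+1_Iy\in L^2(\Omega;H),\qquad
w_t=E_tw=w_a+\int_a^tQ_s\cdot dB_s .
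\end{equation}
\begin{enumerate}
\item[\rm(i)] For a.e.\ $s\in I$, almost surely,
\begin{equation}\label{adj}
y(s)=\ip{w_s}{A_s},\qquad
\ip{w_s}{\beta_s}+\ip{Q_s}{k_s}+N_s^\top\ip{Q_s}{j_s}=0 .
\end{equation}
\item[\rm(ii)] $\eta>0$, $y\ge0$, $E_a\eta^2\le C_1$ and
$E_a\int_Iy^2\,ds\le C_1$.
\item[\rm(iii)] $c:=\ip{w_a}{k_a}\ge1/2$, and $w_a/c\in\cC_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1) A conditional estimate.} Let $\eta\in L^2(\cF_\tau)$ be
arbitrary. The map that sends $y$ to the process
$\ip{E_s[\eta\rho+1_Iy]}{A_s}$ is a contraction of $L^2_{\mathbb F}(a,\tau)$
with constant $\eps_0$. Its fixed point $y$ solves the first equation in
(\ref{adj}) and depends linearly on $\eta$. Iteration from zero shows that
$y\ge0$ when $\eta\ge0$. With $w$ and $Q$ as in (\ref{w}), put
\[
\Gamma_s(\eta)=\ip{w_s}{\beta_s}+\ip{Q_s}{k_s-k_\tau}
+N_s^\top\ip{Q_s}{j_s-j_\tau}+N_s^\top\ip{Q_s}{j_\tau}.
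\]
We claim that, for each $t\in[a,\tau]$,
\begin{equation}\label{contr}
E_t\int_t^\tau|\Gamma_s(\eta)|^2\,ds\le\theta_1^2\,E_t\eta^2 .
\end{equation}
For $s\ge t$, the functions paired with $w_s$ and $Q_s$ above vanish on
$[0,t)$. We may thus replace $w$, $Q_s$ by $\bar w=1_{[t,T]}w$,
$\bar Q_s=1_{[t,T]}Q_s$. Let $S^2=E_t|\bar w|_H^2$. Then
\[
E_t|E_s\bar w|_H^2\le S^2,\qquad E_t\int_t^\tau|\bar Q_s|_H^2\,ds\le S^2 .
\]
By Lemma \ref{cone},
\[
S^2\le R^2E_t\eta^2+E_t\int_t^\tau y^2\,ds\le R^2E_t\eta^2+\eps_0^2S^2,
\]
so $S\le2R(E_t\eta^2)^{1/2}$. In the conditional norm
$(E_t\int_t^\tau|\cdot|^2ds)^{1/2}$, each of the first three terms of
$\Gamma$ is at most $\eps_0S$. In the last term, $\ip{Q_s}{j_\tau}$ is the
martingale integrand of $\ip{w}{j_\tau}=\eta\ip{\rho}{j_\tau}$. By Lemma
\ref{cone}, that term has norm at most $\theta(E_t\eta^2)^{1/2}$. Adding the
four bounds gives (\ref{contr}).

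\textbf{(2) The fixed point.} By (\ref{contr}) with $t=a$, the equation
\[
\eta=1-\int_a^\tau\Gamma_s(\eta)\cdot dB_s
\]
has a unique solution in $L^2(\cF_\tau)$. Since $\eta=\ip{w}{k_\tau}$, its
martingale integrand is $\ip{Q_s}{k_\tau}$. Hence
$\ip{Q_s}{k_\tau}+\Gamma_s(\eta)=0$, which is the second equation in
(\ref{adj}). Put $\eta_t=E_t\eta$. It\^o's isometry and (\ref{contr}) give
$E_t\eta^2\le\eta_t^2+\theta_1^2E_t\eta^2$, that is,
\begin{equation}\label{rh}
E_t\eta^2\le C_1\eta_t^2 .
\end{equation}
By continuity, almost surely this holds for all $t\in[a,\tau]$. As
$\eta_a=1$, we get $E_a\eta^2\le C_1$ and
$E_a\int_Iy^2\,ds\le4R^2\eps_0^2C_1\le C_1$.

\textbf{(3) Positivity.} Let $\Omega'$ be the event that $\eta_t$ has a zero
in $[a,\tau]$, and let $\varsigma>a$ be its first zero. By (\ref{rh}) and
optional stopping, $\eta=0$ a.s.\ on $\Omega'$. So the martingale
$P_t=P(\eta\ne0\,|\,\cF_t)$ vanishes at $\varsigma$ on $\Omega'$. On the
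other hand, the Cauchy--Schwarz inequality and (\ref{rh}) give
\[
\eta_t^2\le P_t\,E_t\eta^2\le C_1P_t\,\eta_t^2,
\]
so $P_t\ge1/C_1$ for $a\le t<\varsigma$. Since $P_t$ is continuous,
$P(\Omega')=0$. Therefore $\eta>0$ and $y\ge0$, which proves (ii).

\textbf{(4) Invariance of the cone.} We have $w\ge0$ and $w\in H_a$. For
a.e.\ $s\in I$,
\[
w(s)=\ip{w_s}{A_s}\le\ip{w_s}{\Lambda_s}.
\]
For a.e.\ $s\in[\tau,T)$, we have $w(s)=\eta\rho(s)\le\ip{w}{\Lambda_s}$.
Since $\Lambda$ is deterministic, applying $E_a$ shows that
$w_a\in\cC\cap H_a$. Also $\ip{w_a}{k_\tau}=1$, so $|w_a|_H\le R$ by Lemma
\ref{cone}. Hence $c\ge1-R\eps_0\ge1/2$, and (iii) follows.
\end{proof}

\subsection{A priori estimate}

\begin{lemma}\label{apriori}
Every $(v,X,u,f)\in\R\times\cX\times\cU\times\cX$ satisfying (\ref{lin})
obeys
\begin{gather}
|v|+\|X\|+\|u\|\le C(\|X(T)\|+\|f\|),\label{est}\\
v=E[\pi(T)X(T)]-E\ip{\pi}{f}.\label{rep}
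\end{gather}
The constant $C$ depends only on $T,\varphi,\Lambda,k,j$. The element
$\pi\in L^2(\Omega;H)$ does not depend on $(v,X,u,f)$, and it satisfies
$\pi\ge0$ and $\pi(T)>0$ a.s.
\end{lemma}

\begin{proof}
Divide $[0,T)$ into short intervals $I_i=[t_{i-1},t_i)$, $1\le i\le n$.
Start from $\rho_n=e\in\cC_T$. Applying Lemma \ref{step} on $I_i$ to
$\rho_i$, for $i=n,\dots,1$, we obtain $\eta^i$, $y^i$, $c_i$ and
$\rho_{i-1}=w_{t_{i-1}}/c_i$. Put $V_i=\ip{\rho_i}{\Theta_{t_i}}$. When $i$
is fixed, we write $I_i=I=[a,\tau)$.

\textbf{(1) Backward estimate.} By It\^o's isometry and (\ref{adj}),
\begin{align*}
E_a\ip{w}{\Theta_\tau-\Theta_a}
&=E_a\int_I\Big\{\ip{w_s}{A_s}X(s)+\big(\ip{w_s}{\beta_s}+\ip{Q_s}{k_s}
+N_s^\top\ip{Q_s}{j_s}\big)\cdot u(s)\Big\}ds\\
&=E_a\int_Iy^iX\,ds .
\end{align*}
The function $\Theta_\tau$ equals $X-f$ on $I$, so
$\ip{w}{\Theta_\tau}=\eta^iV_i+\int_Iy^i(X-f)\,ds$. The terms containing $X$
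cancel, and we are left with
\begin{equation}\label{rec}
V_{i-1}=c_i^{-1}E_{t_{i-1}}\Big[\eta^iV_i-\int_{I_i}y^if\,ds\Big].
\end{equation}
It follows that $\|V_{i-1}\|\le2\sqrt{C_1}(\|V_i\|+\|f\|)$. Now
$V_n=X(T)-f(T)$ and $V_0=v\ip{\rho_0}{\varphi}$, where $\rho_0$ is
deterministic and $\ip{\rho_0}{\varphi}\ge(1-\theta)\varphi(T)$. Hence
\begin{equation}\label{V}
|v|+\max_i\|V_i\|\le C(\|X(T)\|+\|f\|).
\end{equation}
Let $\Pi_i=\ip{\rho_0}{\varphi}^{-1}\prod_{i'\le i}(\eta^{i'}/c_{i'})$, with
the empty product equal to one. Define $\pi(T)=\Pi_n$, and
$\pi=\Pi_{i-1}y^i/c_i$ on $I_i$. Successive conditioning and Lemma
\ref{step} show that $\pi$ is square integrable and has the stated signs.
Iterating (\ref{rec}) gives (\ref{rep}).

\textbf{(2) Forward estimate.} Let $U=\|1_Iu\|$ and $U'=\|1_IX\|$. Since $I$
is short,
\begin{equation}\label{freeze}
\Theta_\tau=\Theta_a+k_\tau\int_Iu\cdot dB+j_\tau\int_INu\cdot dB+\Xi,
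\qquad\|\Xi\|\le3\eps_0(U+U').
\end{equation}
Pair (\ref{freeze}) with $\rho_i$ and use Lemma \ref{cone}. This gives
\[
U\le\|V_i\|+R\|\Theta_a\|+\theta U+3R\eps_0(U+U').
\]
Next restrict (\ref{freeze}) to $I$, where $k_\tau$ and $j_\tau$ vanish.
This gives
\[
U'\le\|f\|+\|\Theta_a\|+3\eps_0(U+U').
\]
Adding the two inequalities, we find
$(1-\theta_1)(U+U')\le\|V_i\|+\|f\|+2R\|\Theta_a\|$. By (\ref{freeze}), also
$\|\Theta_\tau\|\le\|\Theta_a\|+C(U+U')$. Since $\Theta_0=v\varphi$,
induction on $i$ and (\ref{V}) prove (\ref{est}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take two solutions, with drifts $b$ and $b'$, and let $\Delta$ denote their
difference. With the convention $0/0=0$, put
\begin{gather*}
A_s=\frac{b(\cdot,s,X,u)-b(\cdot,s,X',u)}{\Delta X},\qquad
\beta_s=\frac{b(\cdot,s,X',u)-b(\cdot,s,X',u')}{|\Delta u|^2}\,\Delta u,\\
N_s=\frac{(\Delta\sigma_1-\Delta\sigma_2)\,\Delta u^\top}{|\Delta u|^2},
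\end{gather*}
all processes being evaluated at $s$. By \A2,
\[
|\Delta\sigma_1-\Delta\sigma_2|^2
=|\Delta u|^2-4\,\Delta\sigma_1\cdot\Delta\sigma_2\le|\Delta u|^2 .
\]
Together with \A3 and \A4, this gives (\ref{coef}). The triple
$(\Delta v,\Delta X,\Delta u)$ solves (\ref{lin}) with the free term
$f-f'+\int_0^T(b-b')(\cdot,s,X'(s),u'(s))\,ds$. So (\ref{est}) with $b'=b$
gives (b) and uniqueness, and (\ref{rep}) gives (c).

For existence, consider the drifts $\vartheta b$, $0\le\vartheta\le1$.
Estimate (\ref{lip}) holds for all of them with one constant $C$. For
$\vartheta=0$ the terminal condition reads
\[
\xi=f(T)+v\varphi(T)+\int_0^Tu\cdot dB,
\]
and it is solved by martingale representation. Suppose that the problem with
drift $\vartheta b$ is solvable for all data. Send $(X',u')\in\cX\times\cU$
to the solution $(X,u)$ with drift $\vartheta b$, terminal value $\xi$ and
free term $f+\delta\int_0^Tb(\cdot,s,X'(s),u'(s))\,ds$. By (\ref{lip}), this
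map is a contraction if $C\delta\|\ell\|_{L^2}<1$. Its fixed point solves
the problem with drift $(\vartheta+\delta)b$. Finitely many such steps reach
$\vartheta=1$.
\end{proof}

\subsection{Convolution kernels}

We return to (\ref{conv}), with $X$, $f$, $v$ in $\R^m$ and $z$ in
$\R^{m\times d}$. A \emph{driver} is a progressively measurable $F$ that is
uniformly Lipschitz in $(x,z)$ and square integrable at $(x,z)=0$. We
assume:
\begin{description}
\item[\K] $K:(0,\infty)\to(0,\infty)$ is continuous and square integrable
near zero, and $\int_0^tK^2\,ds=o(K(t)^2)$ as $t\downarrow0$.
\end{description}
The last condition is automatic if $K$ is monotone near zero. The controls
are the progressively measurable $z$ for which $u(s)=K(T-s)z(s)$ is square
integrable, and reversibility is defined as before. A diffusion coefficient
of the form $\sigma(s,x,c)$ is covered by taking $z=\sigma(s,X,c)$ as the
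control, provided this relation can be solved for $c$ and the resulting
drift is a driver.

For $m=1$, equation (\ref{conv}) has the form (\ref{state}) with $r=1$,
$\varphi=1$, $k_T=e$ and, for $s<T$,
\begin{equation}\label{embed}
k(t,s)=\frac{K(t-s)}{K(T-s)},\qquad
b(t,s,x,u)=K(t-s)F\Big(s,x,\frac u{K(T-s)}\Big).
\end{equation}
Assumptions \A1--\A3 hold. Indeed, $s\mapsto k_s$ is continuous on $[0,T)$
because translations are continuous in $L^2$. It is continuous at $T$
because $|k_s-e|_H^2=K(T-s)^{-2}\int_0^{T-s}K^2\to0$. In \A3 one can take
$\Lambda(t,s)=C(K(t-s)+k(t,s))$. In general, \A4 fails.

For $\lambda\in\mathbb C$ define the resolvents
\[
K_\lambda=\sum_{n\ge0}\lambda^nK^{*(n+1)},\qquad
S_\lambda(t)=1+\lambda\int_0^tK_\lambda\,ds,
\]
where $*$ denotes convolution on $(0,\infty)$. They satisfy
\begin{equation}\label{res}
K_\lambda-K_{\lambda'}=(\lambda-\lambda')K_\lambda*K_{\lambda'},\qquad
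S_\lambda-S_{\lambda'}=(\lambda-\lambda')K_\lambda*S_{\lambda'} .
\end{equation}
Let $\omega(t)=\int_0^tK^2\,ds$. For $\gamma=2|\lambda|^2\omega(t)$, we have
$|\lambda|\int_0^te^{-\gamma s}K(s)\,ds\le1/2$. Young's inequality then
gives $\|K_\lambda\|_{L^2(0,t)}\le2e^{\gamma t}\omega(t)^{1/2}$, and hence
\[
|K_\lambda(t)-K(t)|\le2|\lambda|\,\omega(t)\,e^{2|\lambda|^2t\omega(t)} .
\]
Thus $K_\lambda(t)$ is entire in $\lambda$, of order at most two. It is
continuous in $t>0$, and $K_\lambda(t)/K(t)\to1$ as $t\downarrow0$ by \K.
For real $\lambda$ put
\[
T^*(\lambda)=\inf\{t>0:K_\lambda(t)S_\lambda(t)=0\}\in(0,\infty].
\]
Following Cl\'ement and Nohel \cite{CN}, $K$ is called \emph{completely
positive} if $K_\lambda\ge0$ and $S_\lambda\ge0$ for all $\lambda<0$. Every
locally integrable, positive, nonincreasing, log-convex kernel has this
property \cite{CN}. This includes the completely monotone kernels.

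\begin{theorem}\label{sharp}
Assume \K.
\begin{enumerate}
\item[\rm(a)] Let $m=1$ and $\lambda\in\R$. Equation (\ref{conv}) is
reversible for every driver such that $F(s,x,z)-\lambda x$ is nondecreasing
in $x$ if and only if $T<T^*(\lambda)$. In that case (\ref{lip}) holds, and
$v$ is a strictly increasing function of $\xi$.
\item[\rm(b)] Let $m=1$. Equation (\ref{conv}) is reversible for every
driver and every $T$ if and only if $K$ is completely positive.
\item[\rm(c)] Let $m\ge2$ and fix $T$. Equation (\ref{conv}) is reversible
for every driver if and only if $K$ is constant on $(0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The operator $\mathcal Rh=h+\lambda K_\lambda*h$ is bounded on $H$, with
inverse $h\mapsto h-\lambda K*h$. Both operators preserve $\cX$ and commute
with $H$-valued integrals. Moreover, $\mathcal R$ sends $1$ to $S_\lambda$
and $K(\cdot-s)$ to $K_\lambda(\cdot-s)$. Subtract $\lambda K*X$ from both
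sides of (\ref{conv}) and apply $\mathcal R$. We obtain the equivalent
equation
\begin{equation}\label{shift}
X(t)=\mathcal Rf(t)+vS_\lambda(t)+\int_0^tK_\lambda(t-s)
\big\{[F(s,X(s),z(s))-\lambda X(s)]\,ds+z(s)\,dB_s\big\}.
\end{equation}
In particular, for $F=\lambda x$ and $f=0$,
\begin{equation}\label{explicit}
X(T)=vS_\lambda(T)+\int_0^T\kappa_\lambda(s)u(s)\,dB_s,\qquad
\kappa_\lambda(s)=\frac{K_\lambda(T-s)}{K(T-s)}.
\end{equation}
The function $\kappa_\lambda$ is continuous on $[0,T]$, with
$\kappa_\lambda(T)=1$. Multiplication by it is a bijection of $\cU$ exactly
when it has no zero, by the open mapping theorem. So the driver $\lambda x$
gives a reversible equation exactly when
\begin{equation}\label{crit}
S_\lambda(T)\ne0\quad\text{and}\quad K_\lambda\text{ has no zero in }(0,T].
\end{equation}
This is the obstruction found in \cite[Section 3]{DI} for a delayed BSDE.
The same argument applies to complex $\lambda$ with complex-valued states
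and controls.

\textbf{(a)} Let $T<T^*(\lambda)$. Then $S_\lambda>0$ on $[0,T]$, and
$K_\lambda/K$ lies between two positive constants on $(0,T]$. So $K_\lambda$
satisfies \K\ on this interval and defines the same controls as $K$, with an
equivalent norm. Use (\ref{embed}) with $K_\lambda$ and $F-\lambda x$. Then
(\ref{shift}) satisfies \A1--\A4 with $\varphi=S_\lambda$, and Theorem
\ref{main} applies.

Let $T\ge T^*(\lambda)$. If $K_\lambda$ has a zero in $(0,T]$, then
(\ref{crit}) fails. Otherwise $K_\lambda>0$ on $(0,T]$ and $S_\lambda$ has a
zero there. Then $\lambda<0$ and $S_\lambda$ decreases, so
$S_\lambda(T)\le0<S_0(T)$. Hence $S_{\lambda'}(T)=0$ for some
$\lambda'\in[\lambda,0)$. The driver $\lambda'x$ belongs to the given class
and violates (\ref{crit}).

\textbf{(b)} Every driver belongs to the class in (a) for some $\lambda<0$.
So reversibility for all drivers and horizons means that $K_\lambda>0$ and
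$S_\lambda>0$ on $(0,\infty)$ for all $\lambda<0$. This implies complete
positivity. Conversely, let $K$ be completely positive and $\lambda<0$. By
(\ref{res}), $K_\lambda\ge K_{\lambda-1}^{*n}$ for all $n\ge1$. Since
$K_{\lambda-1}$ is nonnegative, and positive near zero, $K_\lambda>0$
everywhere. Then $S_\lambda\ge K_\lambda*S_{\lambda-1}>0$.

\textbf{(c)} If $K$ is constant, the terminal value problem is a Lipschitz
BSDE for $X-f$, and it has a unique solution by \cite{PP}.

Conversely, identify the first two coordinates with $\mathbb C$. Let $F$
multiply them by $\lambda$, and let its other components vanish. Then
(\ref{crit}) must hold for every $\lambda\in\mathbb C$. By Hadamard's
factorization theorem,
\[
K_\lambda(t)=K(t)\exp\big(c(t)\lambda+\tilde c(t)\lambda^2\big),
\qquad0<t\le T,
\]
with real coefficients. For real $\lambda$, (\ref{res}) gives
$\partial_\lambda K_\lambda=K_\lambda*K_\lambda>0$. Thus
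$c(t)+2\tilde c(t)\lambda>0$ for all real $\lambda$. It follows that
$\tilde c=0$, and that $c=(K*K)/K$ is positive and continuous. The same
identity now reads
\[
\int_0^tK(s)K(t-s)\,e^{\lambda[c(s)+c(t-s)-c(t)]}\,ds=c(t)K(t),
\qquad\lambda\in\R .
\]
The left side is strictly convex in $\lambda$ unless the bracket vanishes
identically. So $c$ is additive, and $c(t)=c_0t$ with $c_0>0$. Substitution
in $K_\lambda-K=\lambda K*K_\lambda$ gives
\[
\int_0^t\big[K(s)K(t-s)-c_0K(t)\big]e^{\lambda c_0s}\,ds=0,
\qquad\lambda\ne0 .
\]
By uniqueness of Laplace transforms, $K(s)K(t-s)=c_0K(t)$. Hence
$K(t)=c_0e^{\gamma t}$ on $(0,T]$ for some real $\gamma$. With
$\zeta=\gamma+c_0\lambda$ we find
\[
S_\lambda(T)=\frac{\gamma+(\zeta-\gamma)e^{\zeta T}}{\zeta}.
\]
This entire function of $\zeta$ has order one and no zeros, so it is a
constant times an exponential. If $\gamma\ne0$, it is asymptotic to
$\gamma/\zeta$ as $\zeta\to-\infty$, which is impossible. So $\gamma=0$.
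\end{proof}

\begin{remark}
The kernel $t^{\alpha-1}/\Gamma(\alpha)$ satisfies \K\ for all $\alpha>1/2$.
For $\alpha\le1$ it is completely monotone, so the scalar equation is
reversible for all drivers and horizons. For $\alpha>1$ it is not completely
positive. Otherwise $K_{-1}$ would be nonnegative and integrable, with
Laplace transform $(1+p^\alpha)^{-1}$. The derivative of this transform
vanishes at $p=0+$, whereas it must equal $-\int_0^\infty tK_{-1}(t)\,dt<0$.
For instance, $\alpha=2$ gives $K_{-1}=\sin$, $S_{-1}=\cos$ and
$T^*(-1)=\pi/2$.
\end{remark}

\section{Stochastic optimization problem}

\subsection{Formulation of the problem}

Fix $f\in\cX$ and $v_0\in\R$. For $u\in\cU$, let $X$ solve (\ref{state})
with $v=v_0$, and let $(Y,Z)$ be the M-solution of
\begin{equation}\label{Y}
Y(t)=\psi(t,X(T))+\int_t^Tg(t,s,X(s),Y(s),Z(s,t),u(s))\,ds
-\int_t^TZ(t,s)\cdot dB_s .
\end{equation}
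Let $D$ be a nonempty closed interval with $\cF_T$-measurable, possibly
infinite, endpoints. A control $u\in\cU$ is \emph{admissible} if $X(T)\in D$
a.s. The problem is to maximize
\begin{equation}\label{cost}
J(u)=E\Big[h(X(T))+\int_0^Tl(t,X(t),Y(t),u(t))\,dt\Big]
\end{equation}
over the admissible controls. We assume:
\begin{description}
\item[\A5] Either \A1--\A4 hold and $r\le2$, or the forward equation is the
scalar equation (\ref{conv}), written as in (\ref{embed}). In the second
case \K\ holds, $F$ is a driver, and for some $\lambda$ the function
$F-\lambda x$ is nondecreasing in $x$ and $T<T^*(\lambda)$.
\item[\A6] $b,\sigma_i,\psi,g,l,h$ are jointly measurable, and $C^1$ in the
state and control variables. The maps $g$ and $l$ are progressively
measurable in $s$ and $t$ respectively, and $\psi,h$ are $\cF_T$-measurable.
The derivatives of $\psi,g$ are bounded, and those of $l,h$ have uniformly
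linear growth. At the origin, $\psi,g$ are square integrable and $l,h$ are
integrable.
\end{description}

By Theorems \ref{main} and \ref{sharp}, each $\xi\in L^2(\cF_T)$ determines
a triple $(v^\xi,X^\xi,u^\xi)$ with $X^\xi(T)=\xi$. Equation (\ref{Y}) then
determines $(Y^\xi,Z^\xi)$. All five are Lipschitz functions of $\xi$. For
the last two, move the change in the generator into the free term and use
Lemma \ref{yong}. Let $\cJ(\xi)$ be the right side of (\ref{cost}) along
these processes. It is Lipschitz on bounded sets. Our problem is equivalent
to the following one:
\begin{equation}\label{back}
\text{maximize }\cJ(\xi)\text{ over }
\cD=\{\xi\in L^2(\cF_T):\xi\in D\text{ a.s.}\},
\quad\text{subject to }v^\xi=v_0 .
\end{equation}

\subsection{Variational equation}

Let $u^*$ be optimal, with states $(X^*,Y^*,Z^*)$, and put $\xi^*=X^*(T)$.
All derivatives below are evaluated along this trajectory. For example,
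$g_y(t,s)=g_y(t,s,X^*(s),Y^*(s),Z^*(s,t),u^*(s))$. Given
$\hat\xi\in L^2(\cF_T)$, consider
\begin{equation}\label{var}
\left\{\begin{aligned}
\delta X(t)&=\delta v\,\varphi(t)
+\int_0^t[b_x(t,s)\delta X(s)+b_u(t,s)\cdot\delta u(s)]\,ds
+\int_0^t\sigma_u(t,s)\delta u(s)\cdot dB_s,\\
\delta X(T)&=\hat\xi,\\
\delta Y(t)&=\psi_x(t)\hat\xi+\int_t^T[g_x(t,s)\delta X(s)
+g_y(t,s)\delta Y(s)+g_\zeta(t,s)\cdot\delta Z(s,t)\\
&\qquad+g_u(t,s)\cdot\delta u(s)]\,ds-\int_t^T\delta Z(t,s)\cdot dB_s .
\end{aligned}\right.
\end{equation}
The forward equation here again satisfies \A5. So (\ref{var}) has a unique
solution, which is a bounded linear function of $\hat\xi$. By strict
comparison, $\delta v(\hat\xi)>0$ if $\hat\xi\ge0$ and $\hat\xi\ne0$. Define
the bounded linear functional
\[
\delta J(\hat\xi)=E\Big[h_x\hat\xi
+\int_0^T(l_x\delta X+l_y\delta Y+l_u\cdot\delta u)\,dt\Big].
\]

\begin{lemma}\label{diff}
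Under \A5 and \A6, as $\eps\downarrow0$,
\[
v^{\xi^*+\eps\hat\xi}=v_0+\eps\,\delta v(\hat\xi)+o(\eps),\qquad
\cJ(\xi^*+\eps\hat\xi)=\cJ(\xi^*)+\eps\,\delta J(\hat\xi)+o(\eps).
\]
\end{lemma}

\begin{proof}
By Taylor's formula and dominated convergence, the triple
$(v_0,X^*,u^*)+\eps(\delta v,\delta X,\delta u)$ solves (\ref{state}) with a
free term $f+o(\eps)$ in $\cX$. Its terminal value is $\xi^*+\eps\hat\xi$.
By (\ref{lip}), it is within $o(\eps)$ of the exact solution with that
terminal value. In the same way, $(Y^*,Z^*)+\eps(\delta Y,\delta Z)$ is an
M-solution of the corresponding equation (\ref{Y}), up to an error $o(\eps)$
in the free term. By Lemma \ref{yong}, it is within $o(\eps)$ of the exact
M-solution. The expansion of $\cJ$ follows from \A6 and dominated
convergence.
\end{proof}

\subsection{Variational inequality}

\begin{theorem}\label{vi}
Assume \A5 and \A6. Let $u^*$ be optimal, and suppose that it is not the
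only admissible control. Then there is $h_0\in\R$ such that
\[
\delta J(\xi-\xi^*)+h_0\,\delta v(\xi-\xi^*)\le0
\qquad\text{for all }\xi\in\cD .
\]
\end{theorem}

\begin{proof}
Another admissible control has a terminal value $\xi'\in\cD$ with
$\xi'\ne\xi^*$ and $v^{\xi'}=v_0$. By strict comparison, neither of $\xi'$
and $\xi^*$ dominates the other. Hence $\zeta_+=\xi'\vee\xi^*-\xi^*$ and
$\zeta_-=\xi'\wedge\xi^*-\xi^*$ belong to $\cD-\xi^*$ and satisfy
\begin{equation}\label{slater}
\delta v(\zeta_-)<0<\delta v(\zeta_+).
\end{equation}

Let $\zeta\in\cD-\xi^*$ satisfy $\delta v(\zeta)=0$, and let $\gamma>0$. For
small $\eps$, the two points $\xi^*+\eps(\zeta+\gamma\zeta_\pm)$ lie in the
convex set $\cD$. By Lemma \ref{diff}, their initial values lie on opposite
sides of $v_0$. Some point of the segment between them is therefore feasible
for (\ref{back}). This point is within $C\gamma\eps$ of $\xi^*+\eps\zeta$,
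so $\cJ(\xi^*+\eps\zeta)\le\cJ(\xi^*)+C\gamma\eps$. Let $\eps\downarrow0$
and then $\gamma\downarrow0$. We obtain $\delta J(\zeta)\le0$.

Thus the convex set
$\{(\delta v(\zeta),\delta J(\zeta)):\zeta\in\cD-\xi^*\}\subset\R^2$
contains the origin and misses $\{0\}\times(0,\infty)$. Separation gives
$(h_0,h_1)\ne0$, with $h_1\ge0$, such that $h_0\delta v+h_1\delta J\le0$ on
$\cD-\xi^*$. By (\ref{slater}), $h_1\ne0$, and we may take $h_1=1$.
\end{proof}

\subsection{Maximum principle}

For $\nu\in L^2(\cF_T)$, consider the adjoint system
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
p(t)&=l_y(t)+\int_0^tg_y(s,t)p(s)\,ds
+\int_0^tp(s)E_s[g_\zeta(s,t)]\cdot dB_s,\\
q(T)&=h_x+\int_0^T\psi_x(s)p(s)\,ds-\nu,\\
q(t)&=l_x(t)+\int_0^tg_x(s,t)p(s)\,ds
+E_t\int_{[t,T]}b_x(s,t)q(s)\,\mu(ds),\quad t<T,\\
q(t)&=Eq(t)+\int_0^t\chi(t,s)\cdot dB_s,\quad t\le T .
\end{aligned}\right.
\end{equation}
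It has a unique solution with $p\in L^2_{\mathbb F}(0,T)$ and $q\in\cX$. This
follows by contraction on successive small intervals, forward for $p$ and
backward for $q$. The last line defines $\chi$. Put
\[
\mathcal G(t)=l_u(t)+\int_0^tg_u(s,t)p(s)\,ds
+\int_{[t,T]}\big\{b_u(s,t)E_tq(s)+\sigma_u(s,t)^\top\chi(s,t)\big\}\mu(ds).
\]

\begin{theorem}\label{mp}
Under the assumptions of Theorem \ref{vi}, there is $\nu\in L^2(\cF_T)$ such
that
\[
\nu\,(x-X^*(T))\le0\quad\text{for all }x\in D,\ \text{a.s.},
\]
and the solution of (\ref{adjoint}) satisfies $\mathcal G(t)=0$ for a.e.\
$t$, a.s.
\end{theorem}

\begin{proof}
Define $\nu$ by
$E[\nu\hat\xi]=\delta J(\hat\xi)+h_0\delta v(\hat\xi)$ for all
$\hat\xi\in L^2(\cF_T)$. Let $\xi$ be the pointwise projection of
$\xi^*+\nu$ onto $D$. Then $\xi\in\cD$ and
$\nu(\xi-\xi^*)\ge|\xi-\xi^*|^2$. Theorem \ref{vi} forces $\xi=\xi^*$, which
is the first assertion.

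Now take any $\delta u\in\cU$. Solve the first equation in (\ref{var})
forward with $\delta v=0$, and put $\hat\xi=\delta X(T)$. By uniqueness,
this is the solution of (\ref{var}) associated with $\hat\xi$. Hence
$\delta J(\hat\xi)=E[\nu\hat\xi]$.

It remains to carry out Yong's duality computation \cite{Y1,Y2}. Multiply
the equation for $\delta Y$ by $p$, and the equation for $p$ by $\delta Y$.
Integrate both, and use
$\delta Y(t)=E\delta Y(t)+\int_0^t\delta Z(t,s)\cdot dB_s$. The terms in
$g_y$ and $g_\zeta$ agree, so
\[
E\int_0^Tl_y\delta Y\,dt=E\int_0^Tp(t)\Big\{\psi_x(t)\hat\xi
+\int_t^T[g_x(t,s)\delta X(s)+g_u(t,s)\cdot\delta u(s)]\,ds\Big\}dt .
\]
Pairing the equation for $\delta X$ with $q$ in $H$ gives
\begin{align*}
&E\ip{q}{\delta X}-E\int_0^T\ip{q}{b_x(\cdot,t)}\delta X(t)\,dt\\
&\qquad=E\int_0^T\int_{[t,T]}\big\{b_u(s,t)E_tq(s)
+\sigma_u(s,t)^\top\chi(s,t)\big\}\mu(ds)\cdot\delta u(t)\,dt .
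\end{align*}
Combining these two identities with (\ref{adjoint}), we get
\begin{equation}\label{dual}
\delta J(\hat\xi)-E[\nu\hat\xi]=E\int_0^T\mathcal G(t)\cdot\delta u(t)\,dt .
\end{equation}
The left side is zero and $\delta u$ is arbitrary, so $\mathcal G=0$.
\end{proof}

\section{Examples}

The first example shows that the bound $r\le2$ in Theorem \ref{main} cannot
be raised. It rests on the fact that Brownian motion leaves an octant of
$\R^3$ in finite mean time. For a quadrant of $\R^2$ the mean time is
infinite.

\begin{example}\label{three}
We construct a linear equation that satisfies \A1--\A4 with $r=d=3$ and is
not reversible.

\textbf{(1) A stopping time.} The process
$W_t=\int_0^{t/(1+t)}(1-s)^{-1}dB_s$, $t\ge0$, is a Brownian motion in
$\R^3$. For $x\in\R^3$ let $\Sigma^\pm(x)=\sum_ix_i^\pm$. Consider the open
cones
\[
G_L=\{\Sigma^+<(1+L)\Sigma^-,\ \Sigma^-<(1+L)\Sigma^+\}.
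\]
As $L\uparrow\infty$, they increase to the complement $G_\infty$ of the two
closed octants $\pm[0,\infty)^3$. For $|x|=1$ and a fixed $t_0>0$, put
\[
\phi_L(x)=E\big[\,|x+W_{t_0}|^2;\ x+W_t\notin G_L
\text{ for all }t\le t_0\big].
\]
The two octants meet only at the origin, which Brownian motion does not hit.
A path that avoids $G_\infty$ therefore stays in one octant. By the
reflection principle, this has probability at most $t_0^{-3/2}$. H\"older's
inequality with exponents $6$ and $6/5$ gives
$\phi_\infty\le C(1+t_0)t_0^{-5/4}$. Fix $t_0$ so that this bound is less
than $1/2$.

Each $\phi_L$ is upper semicontinuous, by Fatou's lemma and the openness of
$G_L$. Also $\phi_L\downarrow\phi_\infty$. The increasing open sets
$\{\phi_L<1/2\}$ thus cover the unit sphere, and by compactness one of them
does. Fix such an $L$, and let $\varsigma=\inf\{t\ge1:W_t\in G_L\}$.

Put $\tau_0=1$ and $\tau_{n+1}=\tau_n+t_0|W_{\tau_n}|^2$. Let
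$\Omega_0=\Omega$, and for $n\ge1$ let $\Omega_n$ be the event that $W$
avoids $G_L$ on $[1,\tau_n]$. Scaling and the strong Markov property give
$E[|W_{\tau_n}|^2;\Omega_n]\le3\cdot2^{-n}$. The event $\bigcap_n\Omega_n$
is null, since almost surely on it $\tau_n$ converges to a zero of $W$.
Consequently,
\[
E\varsigma\le1+t_0\sum_{n\ge0}E[|W_{\tau_n}|^2;\Omega_n]<\infty .
\]

\textbf{(2) The equation.} The vector $M=W_\varsigma$ is $\cF_1$-measurable
and lies in $\overline{G_L}\setminus\{0\}$. Define $a_i\in[0,L]$ by
\[
1+a_i=\frac{\max(\Sigma^+(M),\Sigma^-(M))}{\Sigma^\pm(M)},
\]
with the sign $+$ if $M_i\ge0$ and the sign $-$ otherwise. Then
$\sum_i(1+a_i)M_i=0$. Take $T=5$, $f=0$, $\varphi=1$ and $J_i=[i,i+1)$ for
$i=1,2,3$. Let $\sigma_i$ be the projection onto the $i$th coordinate axis.
For $s\le t$ set
\[
k^i(t,s)=1_{J_i\cup[4,5]}(t),\qquad
b(t,s,x,u)=1_{[4,5]}(t)\sum_ia_i1_{J_i}(s)\,x .
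\]
Assumptions \A1--\A4 hold. Choose $v=0$ and
\[
u(s)=(1-s)^{-1}1_{\{s\le\varsigma/(1+\varsigma)\}}\,(1,1,1).
\]
Then $\|u\|^2=3E\varsigma\in(0,\infty)$. The state equals $M_i$ on $J_i$, so
$X(T)=\sum_i(1+a_i)M_i=0$. The pair $(v,u)=(0,0)$ also gives $X(T)=0$, and
uniqueness fails.
\end{example}

The next example is a quadratic problem in which bankruptcy at the terminal
time is prohibited. Its answer has the form found by Bielecki, Jin, Pliska,
Zhou \cite{BJPZ} for wealth without memory.

\begin{example}
In (\ref{conv}) take $m=1$, $f=0$ and $K(t)=t^{\alpha-1}/\Gamma(\alpha)$
with $1/2<\alpha\le1$. Let $F=a(s)x+\beta(s)\cdot z$, where $a$ and $\beta$
are arbitrary bounded progressively measurable processes. By Theorem
\ref{sharp}, on any horizon $v^\xi=E[\pi\xi]$ for some strictly positive
$\pi\in L^2(\cF_T)$. So the terminal states attainable from $v_0$ are
exactly those with $E[\pi\xi]=v_0$.

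Given $v_0>0$ and $c\in\R$, minimize $E|X(T)-c|^2$ subject to $X(T)\ge0$
a.s. The optimal terminal state is
\[
X^*(T)=(c-\gamma\pi)^+,\qquad\text{where }
E[\pi(c-\gamma\pi)^+]=v_0 .
\]
Indeed, the last expectation is continuous in $\gamma\in\R$ and decreases
from $\infty$ to $0$, so such a $\gamma$ exists. The value $(c-\gamma\pi)^+$
minimizes $(x-c)^2+2\gamma\pi x$ over $x\ge0$, and this proves optimality.
\end{example}

The last example shows that Theorem \ref{mp} can fail when the restriction
on $T$ in \A5 is removed, even if the objective is allowed a zero weight.

\begin{example}\label{nomult}
Let $m=d=1$, $K(t)=t$, $F=-x$, $f=0$, $v_0=0$ and $T=5$. By
(\ref{explicit}),
\[
X(T)=\int_0^T\kappa u\,dB,\qquad\kappa(s)=\frac{\sin(T-s)}{T-s},
\]
and $\kappa$ has a simple zero in $(1,5)$. Let $D=\{0\}$ on
$\Omega'=\{B_1>0\}$ and $D=\R$ elsewhere. Take $\psi=g=h=0$ and
$l=u-u^2/2$. The admissible controls form a nonzero closed subspace of
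$\cU$, so an optimal $u^*$ exists. Every admissible control vanishes on
$(1,5)\times\Omega'$, because $1_{\Omega'}E_tX(T)=0$ for $t\ge1$.

Suppose that the conclusion of Theorem \ref{mp} holds with $l$ replaced by
$h_1l$ for some $h_1\ge0$. Write $\nu=E\nu+\int_0^T\zeta\,dB$. The
computation leading to (\ref{dual}) does not use reversibility, and it gives
$h_1(1-u^*)=\kappa\zeta$. Thus $\zeta=h_1/\kappa$ on $(1,5)\times\Omega'$,
which is square integrable only if $h_1=0$. Then $\zeta=0$, and $\nu$ is
constant. Since $\nu=0$ wherever $D=\R$, we conclude that $(h_1,\nu)=0$.
\end{example}

\end{document}
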